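# Forgiving One Swap Makes Single-Peaked Consistency for Weak Orders Hard in Every Proper Symmetric Hereditary Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitzsimmons showed that one can decide in polynomial time whether the ties in a profile of weak orders can be broken to make it single-peaked, and asked what happens for nearly single-peaked preferences. We consider all domain restrictions that test each vote separately against a common axis, are preserved by deleting candidates and by reversing the axis, and exclude at least one vote. We prove that consistency for weak orders is NP-hard in every such domain that accepts each single-peaked vote both as it stands and with its second and third choices swapped.

We also obtain three dichotomies for these domains, assuming P ≠ NP. Among nonempty domains closed under adding a last-ranked candidate at an end of the axis, only single-peakedness is easy. Among rotation-invariant domains that contain the single-peaked votes, only single-peakedness on a circle is easy, up to finitely many additional votes. Among domains that forbid one nonmonotone pattern and its mirror image, only single-peakedness and single-dippedness are easy.

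## 1 Introduction

Black's single-peaked preferences [2] describe voters who agree on a left-to-right ordering of the candidates, called the axis, and who like candidates less as they move away from their favorite. Real ballots depart from this model in two ways. They contain ties, and individual voters make small mistakes. To use the model on data, we would like to find an axis in spite of both.

Ties alone are not an obstacle. Bartholdi and Trick [1] found axes for total orders using the consecutive ones property. Lackner [15] introduced the existential model, in which a vote fits an axis if some extension of it to a total order does. Fitzsimmons [9] showed that consistency in this model is in P for weak orders (see also [10]), and Peters and Lackner [17] did the same for circular axes. Fitzsimmons closed by asking about the existential model for other domain restrictions, and about the effect of weak orders on nearly single-peakedness.

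There are many ways to forgive mistakes. Each voter may be allowed a few swaps in her vote or in her view of the axis, or an unexplained favorite [8]. She may also be allowed to ignore a few candidates [6], or to have several peaks [20]. Hardness has so far been studied one notion at a time. Erdélyi, Lackner, and Pfandler [6] proved it for several distance measures on total orders, with the distance given in the input. The results closest to ours concern matrices. Goldberg et al. [13] showed that the consecutive ones problem becomes NP-complete if each row may have $k\ge2$ blocks of 1s, and Chauve, Maňuch, and Patterson [4] proved hardness for variants that also bound the gaps between blocks. These results leave open the possibility that a better-chosen notion of error would keep the problem easy.

We rule this out for a broad class of notions. We call a condition on a vote and an axis a *domain* if it survives deleting candidates and reversing the axis, and we call it *proper* if some vote fails it. Let $\mathcal N$ consist of the votes that are single-peaked or become so when their second and third choices are swapped. Our main result, Theorem 18, is the following.

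> *Existential consistency for weak orders is NP-hard for every proper domain that contains $\mathcal N$.*

Hardness does not in general pass from a domain to a larger one, so the proof must handle whatever else the domain allows. We do not assume that the domain has a finite description. Ties are essential, since consistency for $\mathcal N$ is in P for total orders.

The same tools give complete classifications for three families of domains: those closed under adding last-ranked candidates at the ends of the axis, the circular relaxations of single-peakedness, and those defined by one forbidden pattern and its mirror image. In the last family, the v-valley used in [9, 15] is the only nonmonotone pattern that gives an easy problem, up to turning it upside down and unless P = NP. All of our results concern conditions on individual votes. They do not cover budgets shared by the electorate, such as deleting $k$ voters.

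Section 2 defines domains and collects our tools. Sections 3.1–3.3 give four reductions, chosen according to how many widely separated candidates a voter may approve. Section 3.4 proves the main theorem, Section 3.5 proves the dichotomies, and Section 3.6 gives a necessary condition for an arbitrary proper domain to be easy. Section 4 lists open problems.

## 2 Preliminaries

A *profile* is a list of weak orders, called *votes*, over a finite candidate set $C$. An *approval vote* has at most two indifference classes. A *top set* of a total order consists of its $j$ best candidates, for some $j\ge0$. An *axis* is a linear order of $C$. The *distance* between two candidates is the difference of their positions on the axis, and an *interval* is a set of consecutive candidates.

### 2.1 Domains

The *shape* of a vote on an axis is the word that lists the candidates' utilities from left to right. Larger numbers are better, and only their relative order matters. The shape of a total order is thus a permutation.

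**Definition 1.** A *domain* is a set $\mathcal D$ of finite permutations that is closed under deleting letters (*hereditary*) and under reversal (*symmetric*). It is *proper* if it omits some permutation. A word is *$\mathcal D$-admissible* if its ties can be broken to give a member of $\mathcal D$.

Subsequences and reversals of admissible words are admissible. For each fixed domain we study the problem of *$\mathcal D$-consistency*.

**Given:** A set of candidates and a profile of weak orders.

**Question:** Is there an axis on which every vote has a $\mathcal D$-admissible shape?

This problem is in NP whenever membership in $\mathcal D$ is. The *dual* of $\mathcal D$ is obtained by turning every vote upside down. It has an equivalent consistency problem.

The single-peaked domain $\mathcal S$ consists of the permutations whose top sets are all intervals. Equivalently, they contain neither of the v-valleys $213$ and $312$. The domain $\mathcal N$ consists of the permutations whose top sets are all intervals, except possibly the one of size two.

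**Example 2.** On the axis $a<b<c<d$, the vote $(b>d>c>a)$ has shape $1423$, which is in $\mathcal N$ but not in $\mathcal S$. The vote $(a\sim c>b\sim d)$ has shape $1010$. It is $\mathcal N$-admissible because it extends to $4231$. The word $1001$ is not $\mathcal N$-admissible.

**Observation 3.** *For total orders, $\mathcal N$-consistency is in P.*

Indeed, we can tie the three best candidates in each vote and run the algorithm of [9].

**Definition 4.** A domain is *end-closed* if it is closed under adding a new smallest letter at either end. It is *circular* if it is closed under moving the first letter to the end.

Both $\mathcal S$ and $\mathcal N$ are end-closed.

### 2.2 Matrices with Restricted Rows

A *row language* is a set $L$ of 0-1 words closed under subsequences and reversal. It is *padded* if $w\in L$ implies $0w0\in L$. The *$L$-ordering* problem is the following.

**Given:** A set of candidates and a list of subsets, called *rows*.

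**Question:** Is there an axis on which the characteristic word of every row is in $L$?

We call such an axis *valid*. The consecutive ones problem is the case $L=0^*1^*0^*$. Let $L(\mathcal D)$ be the row language of $\mathcal D$-admissible 0-1 words. These are the characteristic words of top sets of members of $\mathcal D$, and $L(\mathcal D)$-ordering is $\mathcal D$-consistency for approval votes.

Higman's lemma [14] states that a subsequence-closed language over a finite alphabet has finitely many minimal excluded words. We use two consequences.

- Every row language $L$ has a *threshold* $K\ge1$: lengthening a run of at least $K$ equal letters never takes a word out of $L$. Any bound on the lengths of the minimal excluded words will do.
- Every descending chain of subsequence-closed languages over a fixed finite alphabet is eventually constant. This is because each minimal word missing from the intersection is missing at some finite stage.

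The next lemma is a discrete form of the moving-knife procedure of Dubins and Spanier [5].

**Lemma 5.** *Suppose an axis contains $p$ disjoint groups of at least $pq$ candidates each. Then there are disjoint intervals, one for each group, such that each contains $q$ members of its group.*

**Proof.** Scan from the left. As soon as the current interval contains $q$ members of a group not yet served, give it to that group and start a new interval. Each round uses at most $q$ members of any unserved group, so all $p$ rounds can be completed. ∎

### 2.3 Ordering Constraints

Fix a nonempty set $\Pi$ of linear orders of $\{1,\dots,s\}$. An instance of *$\Pi$-satisfiability* is a set of variables and a list of $s$-tuples of distinct variables. It asks for a linear order of the variables that arranges the entries of each tuple according to a member of $\Pi$. We use the classification of Bodirsky and Kára [3], in the form stated by Makarychev [16].

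**Theorem 6** ([3, 16]). *$\Pi$-satisfiability is NP-hard unless $\Pi$ is defined by a conjunction of conditions "$i$ is not the first element of $J$," or by a conjunction of conditions "$i$ is not the last element of $J$," where $i\in J\subseteq\{1,\dots,s\}$.*

**Lemma 7.** *If $\Pi$ is nonempty, is closed under reversal, and omits some order, then $\Pi$-satisfiability is NP-hard.*

**Proof.** Suppose an exception in Theorem 6 applies. By reversal we may assume it is the first. Take $\alpha\in\Pi$ and reverse a final segment of it to obtain $\alpha'$. If $J$ meets the unreversed part, its first element is the same in $\alpha'$ as in $\alpha$. Otherwise it is the same as in the reversal of $\alpha$. Hence $\alpha'\in\Pi$. Reversals of final segments generate all orders, a contradiction. ∎

## 3 Results

Throughout, the domain or row language is fixed, so all quantities that depend only on it are constants.

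### 3.1 Domains That Allow Every Approval Vote

If every approval vote is admissible, we use votes that rank a few candidates and tie the rest.

**Lemma 8.** *If $\mathcal D$ is proper and $L(\mathcal D)=\{0,1\}^*$, then $\mathcal D$-consistency is NP-hard for votes with a bounded number of indifference classes.*

**Proof.** Choose $s$ such that $\mathcal D$ omits a permutation of $\{1,\dots,s\}$. Call such a length-$s$ permutation $\pi$ *free* if
$$0^n\pi_10^n\pi_2\cdots0^n\pi_s0^n$$
is admissible for every $n$. Let $\Pi$ be the set of all free permutations of $\{1,\dots,s\}$. It is closed under reversal and omits a permutation.

For each $n$, breaking the ties among the 1s of the admissible word $(0^n1)^s0^n$ gives a permutation that works for $n$. One permutation works for infinitely many $n$, and hence for all $n$. So $\Pi$ is nonempty, and Lemma 7 applies. Fix an $n$ at which every nonfree permutation fails.

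Take an instance of $\Pi$-satisfiability with $p$ variables. Replace each variable by a group of $p(2n+1)$ candidates. For each tuple $(x_1,\dots,x_s)$ and each choice of one candidate from each of its groups, create a vote. It gives utility $i$ to the candidate chosen for $x_i$ and utility $0$ to all others.

Given a satisfying order, place the groups consecutively in that order. Every vote is then admissible.

Conversely, given a consistent axis, apply Lemma 5 with $q=2n+1$ and order the variables by their intervals. In each interval, choose a member of its group that has at least $n$ candidates of the interval on each side. The votes on these representatives show that every tuple is arranged by a free permutation. ∎

### 3.2 Spread One

**Definition 9.** Let $L\ne\{0,1\}^*$ be a padded row language that contains the word $1$, and let $K$ be a threshold for it. The *spread* of $L$ is the largest $t$ such that $(10^K)^t\in L$.

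The spread is finite, since every word of length $t$ is a subsequence of $(10^K)^t$.

Suppose $L$ has spread one and contains $101$. Then there is a constant $d\ge2$ such that a two-element row is allowed exactly when its members are at distance at most $d$. Such rows express a fixed-bandwidth problem, which is in P [18]. We show that two additional rows make the problem hard.

As in the bandwidth reductions of Garey et al. [11], we start from a packing problem. We are given positive integers $a_1,\dots,a_r,q,B$ in unary with $\sum_i a_i=qB$. We must split the $a_i$ into $q$ groups of sum $B$. This contains 3-Partition and is NP-hard [12].

**Construction 10.** Create the following graph, whose vertices are the candidates.

- There are disjoint cliques $W_0,\dots,W_q$ of size $d+1$, called *walls*. Each $W_j$ has two distinct designated members $\ell_j$ and $r_j$.
- For $1\le j\le q$, *spine* $j$ is a path from $r_{j-1}$ to $\ell_j$ with $B-1$ new inner vertices.
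- For each $a_i$, *item* $i$ is a path on $(d-1)a_i$ new vertices.

The rows are the edges of this graph, together with $C\setminus W_0$ and $C\setminus W_q$.

**Lemma 11.** *If a padded row language $L$ has spread one and contains $101$ and every $1^n$, then $L$-ordering is NP-hard.*

**Proof.** Suppose a packing exists. Place the walls in order, with $\ell_j$ first and $r_j$ last in $W_j$, and leave $dB-1$ positions between consecutive walls. In the $j$th such region, put the inner vertices of spine $j$ at positions $d,2d,\dots,(B-1)d$. Fill the other $(d-1)B$ positions with the items of the $j$th group, one path after another. Consecutive vertices of an item are at distance at most $2\le d$, and the two large rows are intervals. So the axis is valid.

Conversely, take a valid axis. Each wall is an interval, because its $d+1$ members are pairwise within distance $d$. No edge can jump over a wall. Spine $j$ therefore shows that no wall lies between $W_{j-1}$ and $W_j$. Reversing the axis if necessary, the walls appear in the order $W_0,\dots,W_q$. Since $10^{d+1}1\notin L$, the two large rows force $W_0$ and $W_q$ to the ends of the axis.

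The ends of a spine are at distance at most $dB$, so each of the $q$ regions between walls contains at most $dB-1$ candidates. The total number of candidates outside the walls is
$$q(B-1)+(d-1)qB=q(dB-1).$$
Thus every region has exactly $dB-1$ candidates. It follows that $r_{j-1}$ and $\ell_j$ border region $j$, and that every edge of spine $j$ advances by exactly $d$.

Region $j$ therefore contains the $B-1$ inner vertices of spine $j$ and exactly $(d-1)B$ item vertices. No item crosses a wall, so the regions define a packing. ∎

### 3.3 Larger Spread

In this section $L$ is a padded row language with threshold $K$ and spread $t\ge2$. Two candidates are *far* if their distance exceeds $K$. Call $i\in\{1,\dots,t\}$ a *good position* if doubling the $i$th 1 of $(10^K)^t$ gives a word of $L$.

By padding, lengthening runs, and deleting letters, we obtain three facts about words with exactly $t+1$ ones.

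- **(F1)** If the 1s are pairwise far, then the word is not in $L$.
- **(F2)** If $i$ is good and the $i$th and $(i+1)$st 1s are adjacent, then the word is in $L$.
- **(F3)** If the word is in $L$ and all successive 1s are far, except possibly the $i$th and $(i+1)$st, then $i$ is good.

By reversal, $i$ is good if and only if $t+1-i$ is good. We show that $L$-ordering is hard whenever a good position exists.

**Lemma 12.** *If some but not all positions are good, then $L$-ordering is NP-hard.*

**Proof.** Let $\Pi$ consist of the orders of $\{1,\dots,t\}$ that put element $1$ in a good position. Lemma 7 applies to $\Pi$.

Take an instance of $\Pi$-satisfiability with $p\ge t$ variables, and let $N=p(4K+1)$. Replace each variable $x$ by a group $x^1,\dots,x^N$. For each tuple $(x_1,\dots,x_t)$, create the rows
$$\{x_1^j,x_1^{j+1},x_2^{j_2},\dots,x_t^{j_t}\}$$
for all $1\le j<N$ and $1\le j_2,\dots,j_t\le N$.

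Given a satisfying order, place the groups consecutively in that order, each sorted by superscript. This axis is valid by (F2).

Conversely, take a valid axis. If $x$ is the first entry of a tuple, then $x^j$ and $x^{j+1}$ are never far. Otherwise we could choose the other members of a row one at a time, each far from all earlier ones, since at most $2Kt<N$ choices are excluded at each step. This would contradict (F1).

Apply Lemma 5 with $q=4K+1$ and order the variables by their intervals. In each interval, choose a representative of its group with at least $2K$ candidates of the interval on each side. For a given tuple, consider a row consisting of its $t$ representatives and a candidate of the first group whose superscript differs by one from that of the representative.

The extra candidate is within distance $K$ of that representative. So it lies in the same interval and is far from the other representatives. By (F3), the first variable of the tuple occupies a good position. ∎

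If all positions are good, the order of widely separated candidates gives us no constraint. We instead encode 3SAT by deciding which ends of long blocks touch. Let $d$ be the largest integer such that $L$ contains every word with exactly $t+1$ ones, two of which are at distance at most $d$. By (F1) and (F2), $1\le d\le K$.

The blocks below are held together as in [4, Theorem 1]. The rings of triples adapt the truth-setting gadget from the standard reduction to three-dimensional matching [12].

**Construction 13.** Let $\varphi$ be a formula with three literal occurrences in each clause. We build a set of candidates with designated *pairs* and *triples*.

The candidates are partitioned into *blocks* $b_1,\dots,b_N$, where $N=(t+1)(2K+1)$. The *ends* of a block are $b_1$ and $b_N$. The pairs are the sets $\{b_i,b_j\}$ within a block with $0<|i-j|\le d$.

For each variable with $o\ge1$ occurrences, introduce its own ends $a_i,y_i$ and triples $\{y_i,a_i,a_{i+1}\}$, with indices modulo $3o$. Number its occurrences $j=0,\dots,o-1$. The *link* of occurrence $j$ is $(y_{3j},a_{3j})$ if the occurrence is positive and $(y_{3j},a_{3j+1})$ if it is negative. Different links are disjoint.

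For a clause with links $(y,a),(y',a'),(y'',a'')$, create three blocks with ends $\{a,y'\}$, $\{a',y''\}$, and $\{a'',y\}$. Give each remaining named end a private block, whose other end belongs to no triple.

**Lemma 14.** *Construction 13 has the following properties.*

1. *If $\varphi$ is satisfiable, then some axis puts every pair within distance $d$ and makes two members of every triple adjacent.*
2. *If some axis puts every pair within distance $d$ and two members of every triple within distance $K$, then $\varphi$ is satisfiable.*

**Proof.** For the first claim, take a satisfying assignment. For a false variable, join each $y_i$ to $a_i$. For a true variable, join each $y_i$ to $a_{i+1}$. Each end is joined at most once, so the joins arrange the blocks into paths and cycles.

A cycle cannot contain a private block. A join between two ends of clause blocks must be a link, and a link is joined exactly when its literal is false. A cycle would therefore consist of the three blocks of an unsatisfied clause. So there are only paths, and laying them out one after another gives the axis.

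For the second claim, consider the sets $\{b_i,\dots,b_{i+d}\}$ in a block. Each occupies an interval. Successive sets share $d$ candidates, so their intervals differ by a shift of one position. The shifts all have the same direction, since sets two steps apart are distinct. Thus the block is an interval whose extreme members are $b_1$ and $b_N$.

Since $N-1>K$, two ends within distance $K$ must be adjacent ends of different blocks. We say that they *touch*. Each end touches at most one other end.

Fix a variable and choose two touching ends in each of its $3o$ triples. Two triples share at most one member, so the chosen sets are distinct and hence disjoint. Each contains at least one of the $3o$ ends $a_i$, and therefore exactly one. If $y_i$ is chosen with $a_{i+1}$, then $y_{i+1}$ must be chosen with $a_{i+2}$. So either every $y_i$ touches $a_i$, or every $y_i$ touches $a_{i+1}$. Set the variable to false in the first case and true in the second.

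The three blocks of an unsatisfied clause would now be pairwise adjacent. This is impossible for three disjoint intervals. ∎

**Lemma 15.** *If all positions are good, then $L$-ordering is NP-hard.*

**Proof.** By the maximality of $d$, there is a word $z=z'10^d1z''\notin L$ with exactly $t+1$ ones. Let $h$ be its length. Take $2h+1$ disjoint copies of Construction 13. The rows are all $(t+1)$-element subsets of the entire candidate set that contain a pair or a triple of some copy.

If $\varphi$ is satisfiable, concatenate the axes from Lemma 14. The result is valid by the definition of $d$.

Conversely, take a valid axis. Some copy avoids the first $h$ and the last $h$ positions. Suppose one of its pairs is at distance greater than $d$. Adding candidates from the two ends of the axis according to $z'$ and $z''$ gives a row whose word contains $z$, which is impossible.

Suppose the members of one of its triples are pairwise far. There are more than $t(2K+1)$ candidates, so we can extend the triple greedily to $t+1$ pairwise far candidates. This contradicts (F1).

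Restricting the axis to this copy does not increase distances. So $\varphi$ is satisfiable by Lemma 14. ∎

### 3.4 Domains That Forgive One Swap

We now return to domains. A good position will come from the fact that every admissible approval vote extends to a total order, which has to rank some candidate next.

**Lemma 16.** *Let $\mathcal D\supseteq\mathcal S$ be a proper domain that is end-closed or circular. Suppose $0^n1010^n$ is admissible for every $n$. Then $\mathcal D$-consistency is NP-hard for votes with a bounded number of indifference classes. If $L(\mathcal D)\ne\{0,1\}^*$, it is NP-hard for approval votes.*

**Proof.** Let $L=L(\mathcal D)$. By Lemma 8 we may assume $L\ne\{0,1\}^*$. Define
$$M=\{w: 0^nw0^n\in L\text{ for all }n\}.$$
This is a padded row language contained in $L$. It contains $101$ and, since $\mathcal S\subseteq\mathcal D$, every $1^n$.

We first reduce $M$-ordering to $L$-ordering. Let $K$ be a threshold for $L$, and take $2K+1$ disjoint copies of the instance. Concatenating copies of an axis valid for $M$ gives an axis valid for $L$. Conversely, on an axis valid for $L$, some copy avoids the first and last $K$ positions. Each row word $w$ on that copy satisfies $0^Kw0^K\in L$, so $w\in M$.

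Let $t$ be the spread of $M$. If $t=1$, we apply Lemma 11. Otherwise, by Lemmas 12 and 15, it suffices to find a good position.

For any $n$, some member of $\mathcal D$ has a top set with word $0^{2n+1}(10^{2n+1})^t$. Its next top set changes one 0 to a 1. We claim that, for some $i$,
$$0^n(10^n)^{i-1}\,11\,0^n(10^n)^{t-i}\in L. \tag{1}$$
If the new 1 lies between two old ones, one of the two runs of 0s beside it has length at least $n$, and we delete the other. If it lies in an outer run, we delete the 0s between it and the nearest old 1, and then supply $n$ zeros at that end. In an end-closed domain we can append them, and in a circular domain we can rotate them from the opposite end. Deleting surplus 0s gives (1) in each case.

One $i$ satisfies (1) for infinitely many $n$, and hence for all $n$. This position is good for $M$. ∎

To remove the closure assumption, we force the given votes to appear at the summit of a long single-peaked slope. We cannot control where any particular candidate is placed, so we use nested copies and choose among them after seeing the axis.

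**Construction 17.** Let a profile over $C$ use utilities in $\{1,\dots,s\}$, and let $h\ge1$. The new candidate set is $C\times\{1,2,3\}^h$. For each original vote $v$ and each string $x\in\{1,2,3\}^h$, create a vote $v_x$.

The vote $v_x$ gives $(c,x)$ the utility that $v$ gives $c$. For $y\ne x$, it gives $(c,y)$ utility $j-h$, where $j$ is the length of the longest common prefix of $x$ and $y$.

**Theorem 18.** *For every proper domain $\mathcal D\supseteq\mathcal N$, $\mathcal D$-consistency for weak orders is NP-hard. This holds even if the number of indifference classes in each vote is bounded by a constant depending only on $\mathcal D$.*

**Proof.** Let $\mathcal E$ consist of the members of $\mathcal D$ that remain in $\mathcal D$ under every sequence of additions of a new smallest letter at an end. Then $\mathcal E$ is an end-closed domain, and $\mathcal N\subseteq\mathcal E\subseteq\mathcal D$. The words $0^n1010^n$ are $\mathcal N$-admissible. By Lemma 16, there is an $s$ such that $\mathcal E$-consistency is NP-hard for votes with utilities in $\{1,\dots,s\}$.

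For a word $w$ over this alphabet, put
$$w[h]=(-h)\cdots(-2)(-1)\;w\;(-1)(-2)\cdots(-h).$$
Let $A_h$ be the set of words $w$ for which $w[h]$ is $\mathcal D$-admissible. The sets $A_h$ form a descending chain of subsequence-closed languages. Fix $h\ge1$ from which the chain is constant.

We claim that every $w\in A_h$ is $\mathcal E$-admissible. For every $g$, the word $w[g]$ extends to a member of $\mathcal D$. Infinitely many of these extensions break the ties of $w$ in the same way, say to $\pi$. Consider any sequence of additions of smallest letters to the ends of $\pi$, and take such an extension with $g$ at least the length of the sequence. For the $j$th addition, keep the letter $-j$ on the required side. Delete all other negative letters. The result is in $\mathcal D$, which shows that $\pi\in\mathcal E$.

Apply Construction 17 with this $h$. We show that the original profile is $\mathcal E$-consistent if and only if the new profile is $\mathcal D$-consistent.

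Given an axis for the original profile, use it within each copy $C\times\{x\}$ and order the copies lexicographically. The utilities of $v_x$ do not increase as we move away from copy $x$ in either direction. Break the ties within that copy to obtain a member of $\mathcal E$. Break the other ties in favor of candidates closer to the copy. The resulting permutation arises from a member of $\mathcal E$ by adding smallest letters at the ends, so it is in $\mathcal D$.

Conversely, take a consistent axis for the new profile. We choose $x$ one symbol at a time. Suppose its first $j<h$ symbols have been chosen. Among the candidates whose strings have this prefix, let $\ell_j$ be the leftmost and $r_j$ the rightmost. Choose the next symbol of $x$ to differ from the corresponding symbols of both $\ell_j$ and $r_j$. On the axis we then have
$$\ell_0<\ell_1<\dots<\ell_{h-1}<C\times\{x\}<r_{h-1}<\dots<r_1<r_0.$$

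Every vote $v_x$ gives utility $j-h$ to $\ell_j$ and $r_j$. Hence its shape contains $w[h]$, where $w$ is its shape on copy $x$. So $w\in A_h$, and $w$ is $\mathcal E$-admissible. The order of copy $x$ is therefore a consistent axis for the original profile. ∎

The following corollary covers the notions from the introduction. On approval votes its last item is the result of Goldberg et al. [13].

**Corollary 19.** *For every fixed $k\ge1$, consistency is NP-complete, even for approval votes, if each vote must extend to a total order that*

1. *becomes single-peaked after at most $k$ swaps of candidates adjacent in the vote;*
2. *becomes single-peaked after at most $k$ adjacent swaps in the voter's own copy of the axis;*
3. *becomes single-peaked after deleting at most $k$ candidates of the voter's choice;*
4. *becomes single-peaked after deleting its $k$ best candidates; or*
5. *has at most $k+1$ peaks.*

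*Here each item defines a separate problem.*

**Proof.** Each condition defines an end-closed domain that contains $\mathcal N$ and has membership in P. In each, a top set consists of at most $k+1$ intervals. For the first four this holds because deleting at most $k$ candidates leaves a single-peaked vote. So some 0-1 word is inadmissible, and Lemma 16 applies. ∎

### 3.5 Three Dichotomies

**Theorem 20.** *Let $\mathcal D$ be a nonempty, proper, end-closed domain. Then $\mathcal D$-consistency for weak orders is in P if $\mathcal D=\mathcal S$, and is NP-hard otherwise.*

**Proof.** The first case is the result of [9]. Adding smallest letters at the ends generates $\mathcal S$ from the empty permutation, so $\mathcal S\subseteq\mathcal D$. If the containment is strict, then $\mathcal D$ contains a v-valley, and by reversal it contains both. It then contains all permutations of length three, and hence all of $\mathcal N$. Theorem 18 applies. ∎

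Let $\mathcal O$ be the domain of votes that are single-peaked on a circle [17]. It consists of the rotations of members of $\mathcal S$. Equivalently, all top sets are arcs when the two ends of the axis are joined. Complements of arcs are arcs, so $\mathcal O$ is its own dual.

**Theorem 21.** *Let $\mathcal D\supseteq\mathcal S$ be a proper circular domain. Then $\mathcal D$-consistency for weak orders is in P if $\mathcal D\setminus\mathcal O$ is finite, and is NP-hard otherwise.*

**Proof.** Both $\mathcal D$ and its dual contain $\mathcal O$. If $\mathcal D\setminus\mathcal O$ is finite, then for all sufficiently large candidate sets the problem is $\mathcal O$-consistency. This is in P by the circular ones property [17, 19]. The remaining instances are solved by exhaustive search.

Otherwise, $L(\mathcal D)$ contains arbitrarily long words that have at least four runs when read cyclically. If their number of runs is unbounded, then every 0-1 word is admissible and Lemma 8 applies. If it is bounded, they contain arbitrarily long runs of one letter. Passing to the dual if necessary, this letter is 0. Rotating so that a long run is split between the two ends shows that $0^n1010^n$ is admissible for every $n$. Lemma 16 applies. ∎

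For a permutation $\pi$, let $\mathcal D_\pi$ consist of the permutations that have no subsequence with the shape of $\pi$ or of its reversal.

**Theorem 22.** *$\mathcal D_\pi$-consistency for weak orders is in P if $\pi$ is monotone or has length three, and is NP-complete otherwise.*

**Proof.** Membership in NP is clear. If $\pi$ is monotone, then $\mathcal D_\pi$ is finite by the Erdős–Szekeres theorem [7], and exhaustive search suffices. If $\pi$ is nonmonotone of length three, then $\mathcal D_\pi$ is $\mathcal S$ or its dual, the single-dipped domain.

Now let $\pi$ be nonmonotone of length $m\ge4$. If $\pi\notin\mathcal N$, then $\mathcal N\subseteq\mathcal D_\pi$ and Theorem 18 applies. The same holds for the dual. We may therefore assume that, for every $j\ge3$, both the $j$ largest and the $j$ smallest letters of $\pi$ form intervals.

Taking $j=m-1$ puts $1$ and $m$ at the ends, say with $1$ first. The $j$ smallest letters then form a prefix whenever $j\ge3$ or $j\le m-3$. For $m\ge5$ this makes $\pi$ monotone. So $m=4$ and $\pi=1324$.

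Given any 0-1 word, break its ties so that the 1s increase and the 0s decrease from left to right. Each letter is then larger than all earlier letters or smaller than all of them. This property passes to subsequences, and it fails for $1324$ and $4231$. So every 0-1 word is admissible, and Lemma 8 applies. ∎

### 3.6 Arbitrary Domains

Our reductions also constrain domains that need not contain $\mathcal S$ or $\mathcal N$.

**Theorem 23.** *For every proper domain $\mathcal D$, either $\mathcal D$-consistency for weak orders is NP-hard, or there is a constant $c$ with the following property. Every top set of a member of $\mathcal D$ differs in at most $c$ candidates from the union of an interval with a prefix or a suffix of the axis. Either part may be empty.*

**Proof.** Let $L=L(\mathcal D)$ have threshold $K$. By Lemma 8 we may assume $L\ne\{0,1\}^*$. Write $w^{(n)}$ for the word obtained by repeating each letter of $w$ exactly $n$ times.

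Suppose first that $(01010)^{(n)}\in L$ for every $n$, and put
$$M=\{w:0^nw^{(n)}0^n\in L\text{ for all }n\}.$$
This padded row language is contained in $L$, contains $101$, and is closed under doubling a letter. So its spread is at least two and all positions are good. By Lemma 15, $M$-ordering is NP-hard.

To reduce it to $L$-ordering, replace each of the $p$ candidates by $pK$ clones that lie in the same rows, and take $2K+1$ copies of the result. A valid axis for $M$ gives one for $L$ by keeping clones and copies together. Conversely, choose a copy that avoids the first and last $K$ positions, and apply Lemma 5 to it with $q=K$. In the resulting order of the original candidates, each row word $w$ satisfies $0^Kw^{(K)}0^K\in L$. Hence $w\in M$.

The dual argument applies if $(10101)^{(n)}\in L$ for every $n$. Otherwise, fix an $n$ for which neither word is in $L$, and take $w\in L$. Cut off its shortest prefix with $n$ zeros, then the shortest following piece with $n$ ones, and continue alternately. Since $w$ does not contain $(01010)^{(n)}$, it is exhausted before a fifth piece is completed. Add empty pieces if necessary to obtain five.

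Pieces 1, 3, and 5 each contain at most $n$ zeros, and pieces 2 and 4 each contain at most $n$ ones. Since $w$ does not contain $(10101)^{(n)}$, some piece also has fewer than $n$ occurrences of the other letter. Make the pieces constant with values $1,0,1,0,1$, except that this piece receives the opposite value. This changes at most $5n$ letters and leaves at most four runs, which is the required form. ∎

## 4 Conclusions and Future Work

We showed that existential consistency for weak orders is NP-hard in every proper, symmetric, hereditary domain that lets single-peaked voters swap their second and third choices. Within the three families of Section 3.5, the known algorithms based on consecutive and circular ones account for every easy infinite domain, unless P = NP.

We have not classified all domains. Theorem 23 limits which of the remaining ones can be easy, but we do not show that its condition is sufficient. Symmetry enters through Lemma 7, and it would be interesting to know what happens when the two directions of the axis are treated differently. Observation 3 shows that Theorem 18 does not extend to total orders unless P = NP, so a classification for total orders would have a different boundary. Finally, our constructions use large indifference classes. It is natural to ask which relaxations become easy when all ties are small.
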